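\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{exampleAux}{Example}[section]
\newenvironment{example}{\begin{exampleAux}\upshape}{\hfill$\blacksquare$\end{exampleAux}}

\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\inst}{\mathsf{inst}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\near}{\mathit{near}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\side}{\mathit{side}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\foctl}{FO-CTL$^*$}
\newcommand{\expspace}{\textup{\textsc{ExpSpace}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

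\title{Verification of State-Bounded Relational Multiagent Systems\\
over the Urysohn Metric Space:\\
CTL$^*$ Is Decidable, the $\mu$-Calculus Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study relational multiagent systems (RMASs) whose data types include, besides equality and dense orders, types of \emph{locations}. Distances between locations can be compared with rational constants, and are constrained only by the metric axioms: formally, the domain is the rational Urysohn space. State-bounded systems of this kind are out of reach of the usual abstraction technique. They need not be CTL-equivalent to any finite transition system, and a fixed propositional $\mu$-calculus formula is undecidable over them. We prove that their verification is nevertheless decidable for first-order CTL$^*$, with quantifiers applied to state formulae and no persistence restriction. When a bound on the number of data objects involved in a step is given in unary, the problem is \expspace-complete, and hardness holds already for a fixed bound and propositional CTL. The proof rests on a pumping lemma for the graphs traced by runs, which shows that a formula cannot tell apart distances above a doubly exponential cutoff.
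\end{abstract}

\section{Introduction}

We study branching-time verification of the \emph{relational multiagent systems} (RMASs) of Calvanese, Delzanno, and Montali \cite{CDM15}. Agents in an RMAS keep relational databases, exchange data through messages, and obtain new data from external services. Data are typed, and each type comes with rigid relations. For \emph{state-bounded} systems, which store boundedly many objects at a time, two results are shown in \cite{CDM15}. With dense orders, every system has a faithful finite-state abstraction, and a first-order $\mu$-calculus is decidable. With a successor relation, even reachability is undecidable.

Work on other data types follows the same pattern. Branching-time logics are decidable for equality \cite{BCDDM13,BLP14,CDMP18}, for dense orders \cite{KL19,FMW22}, and for integer periodicity constraints \cite{FMW22}. In each of these cases the system is bisimilar to a finite one. For the discrete order of the integers and for gap-order constraints there are no such finite quotients. Fragments of CTL$^*$ remain decidable there, but CTL does not \cite{Cer94,BP14,MT16}. Positive results for richer arithmetic restrict the systems, for instance by forbidding nested loops \cite{DFGD10}. This leaves a basic question. \emph{Can a data type admit decidable branching-time verification, for all state-bounded systems, without admitting finite abstractions?}

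We answer positively, with a data type that is natural for agents: locations at a distance from one another. Specifications may compare distances with rational constants, and so express speed limits, communication ranges, and safety margins. No particular geometry is assumed. The domain is the rational Urysohn space \cite{Ury27}, which is to metric spaces what the rationals are to linear orders. Distances add up along a run, and no bound is placed on them. We call RMASs over such types, equality, and dense orders \emph{metric}, and we prove the following.
\begin{compactenum}
\item Some state-bounded metric RMAS is not CTL-equivalent to any finite transition system. A fixed propositional $\mu$-calculus formula with one fixpoint is undecidable over state-bounded metric RMASs (Theorem~\ref{thm:mu}).
\item Verification of state-bounded metric RMASs is decidable for first-order CTL$^*$, where quantifiers apply to state formulae and quantified objects need not persist in the databases. It is in \expspace\ when a bound on the number of objects involved in a step is given in unary (Theorem~\ref{thm:main}). This is our main result.
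\item The problem is \expspace-hard already for propositional CTL, one agent, and a fixed bound (Theorem~\ref{thm:hard}). It becomes undecidable if two distances can be compared with each other (Theorem~\ref{thm:compare}).
\end{compactenum}
Thus the decidability frontier for data types depends on the temporal logic, and for CTL$^*$ it lies beyond finite bisimilar abstraction. We know of no earlier data type that separates the two logics in this way.

For a single path quantifier it is enough to truncate distances above the largest constant, in the style of the symbolic runs of constraint LTL \cite{DD07}. The difficulty lies in nesting. Whether a suitable run starts from a state can depend on distances far above all constants, and symbolic fixpoint iteration need not terminate. We show that the dependence stops at a computable cutoff. The main tool is a pumping argument with idempotent loops. This idea comes from the limitedness theory of distance automata \cite{Has82,Sim94,Col09}. We need, and prove, a version for graphs, for infinite runs, and for several distances at once, with a bound that is polynomial in the number of control states. We combine it with a separation of small and large values in the manner of Rackoff \cite{Rac78}.

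\section{Relational Multiagent Systems with Distances}

We use the framework of \cite{CDM15}, and change only the available data types.

\subsection{Ordered and Metric Data Types}

A \emph{data type} consists of a domain and of rigid relations on it. Different types have disjoint domains. An \emph{ordered type} is a copy of $\langle\mathbb{Q},\{<,=\}\rangle$. Types with equality only, such as agent names, are treated as ordered types whose order is never mentioned.

The \emph{rational Urysohn space} $(\U,d)$ is the countable metric space with rational distances, unique up to isometry, that has the following extension property.
\begin{compactitem}
\item[(E)] If $a_1,\dots,a_n\in\U$, and $g_1,\dots,g_n$ are positive rationals with $|g_i-g_j|\le d(a_i,a_j)\le g_i+g_j$ for all $i,j$, then some $z\in\U$ has $d(z,a_i)=g_i$ for all $i$.
\end{compactitem}
In words, a new location can be found at any distances that respect the triangle inequality. A \emph{metric type} is a copy of $\U$ with equality and the relations $d(x,y)\le r$ and $d(x,y)<r$, for positive rationals $r$. Its elements are called \emph{locations}.

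A \emph{facet} restricts a type by a Boolean combination of rigid atoms over one variable and constants.

\begin{example}
If $\mathtt{hq}$ is a location, the facet formula $d(x,\mathtt{hq})\le 50\land\neg(d(x,\mathtt{hq})<2)$ describes a service area with a forbidden zone at its center.
\end{example}

\subsection{Agent Specifications}

An RMAS $\X$ has finitely many types, facets, typed services, typed messages, and agent specifications, and a finite set $\Delta_0$ of constants. An \emph{agent specification} provides a database schema typed with facets, first-order constraints, an initial database over $\Delta_0$, and the following rules and actions.
\begin{compactitem}
\item A \emph{communicative rule} ``$Q(t,\vec x)$ \textbf{enables} $M(\vec x)$ \textbf{to} $t$'' uses a query $Q$ to determine which messages may be sent.
\item An \emph{update rule} ``\textbf{on} $M(\vec x)$ \textbf{to}/\textbf{from} $t$ \textbf{if} $Q$ \textbf{then} $\alpha$'' invokes an action $\alpha$ when a message is sent or received.
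\item An \emph{action} is a set of effects $Q\rightsquigarrow\textbf{add}\,A,\ \textbf{del}\,D$. For every answer to $Q$, the facts in $D$ are deleted and those in $A$ are added, with priority to additions. Facts in $A$ may contain service calls, which are not nested.
\end{compactitem}
Queries and constraints are first-order formulae over the schema and the rigid relations. They are domain-independent, so we evaluate them over the objects in the agent's database, the constants, and the actual parameters. A distinguished \emph{institutional agent} $\inst$ stores the names and specifications of the active agents, and creates or removes agents by updating this registry.

An RMAS is \emph{metric} if each of its types is ordered or metric. Location constants are given by the matrix of their distances, which determines them up to an isometry of $\U$. All numbers are written in binary.

\section{Modeling with Distances}

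We first sketch a typical use of metric types, and then introduce a simple class of RMASs that serves in all our lower bounds.

\subsection{Mobile Couriers}
\label{sec:couriers}

Suppose that $\inst$ coordinates couriers. It stores their positions in $\mathit{Pos}$, and the locations of pending jobs in $\mathit{Job}$. When courier $\mathsf{a}$ asks to move, $\inst$ obtains the new position from a service:
\[
\textsc{relocate}(\mathsf{a}):\left\{
\begin{array}{l}
\mathit{Prev}(a',p)\rightsquigarrow\textbf{del}\{\mathit{Prev}(a',p)\}\\
\mathit{Pos}(\mathsf{a},p)\rightsquigarrow\textbf{add}\{\mathit{Prev}(\mathsf{a},p),\mathit{Pos}(\mathsf{a},\mathbf{gps}())\},\ \textbf{del}\{\mathit{Pos}(\mathsf{a},p)\}
\end{array}\right\}
\]
The constraint $\forall a,p,p'.\,\mathit{Prev}(a,p)\land\mathit{Pos}(a,p')\to d(p,p')\le 1$ imposes a speed limit. Jobs are offered to nearby couriers by the rule
\[
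\mathit{Job}(x)\land\mathit{Pos}(a,p)\land d(p,x)<5\ \ \textbf{enables}\ \ \mathit{offer}(x)\ \ \textbf{to}\ \ a,
\]
where $p$ is existentially quantified. Prices and tickets can be added through an ordered type, as in \cite{CDM15}. If the numbers of couriers and of pending jobs are bounded, so is the size of the databases. The couriers may still travel arbitrarily far.

\subsection{Location Programs}
\label{sec:programs}

A \emph{location program} has one location constant $o$, finitely many location variables, all initialized to $o$, and a finite control graph. Control points are labeled with propositions. Each edge carries a parallel assignment between variables, a nondeterministic assignment $x:=*$, or a test. Tests are Boolean combinations of equalities and of atoms $\near(x,y)$, which stands for $d(x,y)\le1$. An edge whose test fails cannot be taken. We write $\mathit{move}(x)$ for the sequence $z:=*$; test $\near(x,z)$; $x:=z$, where $z$ is a scratch variable.

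Such a program is a metric RMAS whose only agent is $\inst$. There is a unary relation for each variable, and a nullary relation for each control point and proposition. For each edge there is a message that $\inst$ may send to itself when the edge is enabled, and an on-send rule that performs the update, using a service for $*$. No constraints are needed.

The \emph{height} of a location is $|x|=\lceil d(o,x)\rceil$. Only $o$ has height $0$. We shall use the following fact.
\begin{compactitem}
\item[(H)] The heights of near locations differ by at most one. Every $x$ is near a location of height $|x|+1$ and, if $x\ne o$, near one of height $|x|-1$.
\end{compactitem}
The first part is the triangle inequality. For the second, (E) gives locations $z$ with $d(z,x)=1$ and $d(z,o)=d(x,o)\pm1$, except that we take $z=o$ to go down when $d(x,o)\le1$.

\section{Verification}

The semantics of $\X$ is the transition system $\Upsilon_\X$ of \cite{CDM15}. A state assigns a database to each active agent. In a step:
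\begin{inparaenum}[(1)]
\item an active agent sends an enabled message to an active agent;
\item sender and receiver evaluate their update rules and actions;
\item each ground service call, whose arguments must belong to its input facets, returns an arbitrary object of its output facet;
\item each of the two agents adopts its new database if this satisfies its facets and constraints, and otherwise keeps the old one;
\item agents are created and removed according to the registry.
\end{inparaenum}
A \emph{run} is an infinite sequence of consecutive steps.

The \emph{support} of a step consists of $\Delta_0$, the objects stored in its source state, and the results of its service calls. It contains all objects of the target state. Queries, constraints, and facets are evaluated within the support, and are invariant under isomorphism. This gives the following property, whatever the domains of the types are.
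\begin{compactitem}
\item[(L)] Let $f$ be a type-preserving injection on the support of a step, and let $f$ preserve truth and falsity of the rigid relations mentioned in $\X$. Then $f$ maps the step to a step of the RMAS in which each constant $c$ is read as $f(c)$.
\end{compactitem}

\step{The verification logic.} State formulae $\Phi$ and path formulae $\psi$ of \foctl\ are given by
\[
\begin{array}{l}
\Phi::=R(\vec t\,)@t\mid P(t_1,t_2)\mid\neg\Phi\mid\Phi\land\Phi\mid\exists x.\Phi\mid\E\psi\\
\psi::=\Phi\mid\neg\psi\mid\psi\land\psi\mid\mathsf{X}\psi\mid\psi\Un\psi
\end{array}
\]
where terms are typed variables or constants from $\Delta_0$, and $P$ is a rigid relation. The atom $R(\vec t\,)@t$ says that $t$ is an active agent whose database contains $R(\vec t\,)$. The formula $\E\psi$ says that some run from the current state satisfies $\psi$. The operators $\mathsf{X}$ and $\mathsf{U}$, and the abbreviations $\mathsf{A}$, $\mathsf{F}$, $\mathsf{G}$, are as usual. We write $\Upsilon_\X\models\Phi$ if the closed formula $\Phi$ holds in the initial state.

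A variable ranges over the whole domain of its type. It keeps its value along runs, whether or not that value stays in a database. Quantification over stored objects is a definable special case. Only state formulae can be quantified, since unrestricted quantification of path formulae is undecidable already with equality \cite{CDMP18}.

\begin{example}
In the system of Section~\ref{sec:couriers}, let $\mathit{Linked}$ say that each courier has a colleague within radio range:
\[
\forall a,p.\ \mathit{Pos}(a,p)@\inst\to\exists a',p'.\ a'\ne a\land\mathit{Pos}(a',p')@\inst\land d(p,p')\le3 .
\]
Then $\mathsf{AG}\,\forall x.\big(\mathit{Job}(x)@\inst\to\E(\mathit{Linked}\Un\exists a.\mathit{Pos}(a,x)@\inst)\big)$ says that every pending job can always be reached without losing radio contact on the way.
\end{example}

\section{Decidability of Verification}

The \emph{verification problem} asks, given $\X$ and a closed formula $\Phi$, whether $\Upsilon_\X\models\Phi$. An RMAS is \emph{state-bounded} if some number bounds the objects in every agent database of every reachable state. To measure complexity, we call $\X$ \emph{$b$-bounded} if $\Delta_0$ and the support of every step from a reachable state have at most $b$ elements.

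An RMAS is state-bounded exactly when it is $b$-bounded for some $b$. Indeed, $\inst$ stores the names of all active agents, and the number of ground service calls in a step has a computable bound in terms of $\X$ and the number of stored objects. A location program is $b$-bounded for a $b$ that depends only on its number of variables.

\subsection{Metric RMASs and the $\mu$-Calculus}

We begin by showing that neither the abstraction nor the decidability result for dense orders extends to metric types. The formula below belongs to the logic $\mu\mathcal{L}^{@}_p$ of \cite{CDM15}. The comparison game in the proof is an instance of stage comparison for least fixpoints \cite{Mos74}; see \cite{BK21} for its use in obtaining arithmetic from unbounded inductions.

\begin{theorem}
\label{thm:mu}
\begin{compactenum}[\it (i)]
\item There is a state-bounded metric RMAS such that no finite transition system satisfies the same propositional CTL formulae.
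\item For some fixed $b$, it is undecidable whether a $b$-bounded metric RMAS with one agent satisfies
\[
\mu Z.\ \mathit{goal}\lor(\neg\mathit{adv}\land\langle-\rangle Z)\lor(\mathit{adv}\land[-]Z).
\]
\end{compactenum}
\end{theorem}

\begin{proof}
\emph{(i)} Take the program that repeats $\mathit{move}(y)$, and may leave the loop for an absorbing control point $\ok$ when $y=o$. By (H), all heights of $y$ are reachable, and from height $n$ exactly $n$ moves are needed to return to $o$. Hence $\mathsf{EF}(\EX^m\ok\land\bigwedge_{j<m}\neg\EX^j\ok)$ holds for infinitely many $m$. This is impossible in a finite system.

\emph{(ii)} The formula says that a prover can force a visit to $\mathit{goal}$, when an adversary moves at the control points labeled $\mathit{adv}$ and the prover moves at all others. We build a location program in which a player who fails the test of a $\mathit{move}$ loses at once.

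The game $\mathit{Leq}(x,y)$ repeats the following round. If $x=o$, the prover wins. Otherwise, if $y=o$, she loses. Otherwise the adversary executes $\mathit{move}(y)$, and the prover executes $\mathit{move}(x)$. By (H), each player can lower the height of the respective variable by one per round, and no faster. So the prover wins iff $|x|\le|y|$. In the game $\mathit{Less}(x,y)$ the prover loses if $y=o$; otherwise the adversary executes $\mathit{move}(y)$ and $\mathit{Leq}(x,y)$ starts. She wins iff $|x|<|y|$.

Given a deterministic two-counter machine, represent each counter by the height of a variable $c$. A zero test is $c=o$. For an increment, the prover chooses $z$ near $c$. The adversary then either accepts, and the simulation continues with $c:=z$, or starts $\mathit{Less}(c,z)$. A decrement is the same, with $\mathit{Less}(z,c)$. The halting instruction leads to $\mathit{goal}$.

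By (H), a correct choice of $z$ always exists, and the prover wins a challenge exactly when her choice is correct. If the machine halts, she wins by choosing correctly. If it does not, the adversary avoids $\mathit{goal}$ by accepting all correct choices and challenging the first incorrect one. The number of variables is fixed, and halting is undecidable \cite{Min67}.
\end{proof}

\subsection{Metric RMASs and CTL$^*$}

The game above compares two distances through an unbounded alternation of choices. We now show that nested path quantifiers cannot do so.

\begin{theorem}
\label{thm:main}
Verification of closed \foctl\ formulae over state-bounded metric RMASs is decidable. For $b$-bounded metric RMASs, with $b$ given in unary as part of the input, it is in \expspace.
\end{theorem}

The proof has five steps. We round distances to integers, and prove a pumping lemma for graphs built by a finite control. We then give a condition under which a symbolic run can be realized from a given configuration. Together these yield a cutoff for one path quantifier, which we finally apply along the formula.

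\step{Step 1: Rounding distances.} Property (E) is preserved when all distances are multiplied by a positive rational. We may therefore assume that all thresholds in $\X$ and $\Phi$ are integers. As in the regions of timed automata \cite{AD94}, we retain only the position of a distance among the integers. Put
\[
\rho(t)=\lfloor t\rfloor+\lceil t\rceil,\qquad\delta(x,y)=\rho(d(x,y)).
\]
For an integer $r$, we have $d(x,y)\le r$ iff $\delta(x,y)\le2r$, and $d(x,y)<r$ iff $\delta(x,y)<2r$.

For $m,n\in\mathbb{N}$, let $m\oplus n$ be $m+n+1$ if both are odd, and $m+n$ otherwise. Equivalently, $\lceil(m\oplus n)/2\rceil=\lceil m/2\rceil+\lceil n/2\rceil$, and $m\oplus n$ is odd iff $m$ or $n$ is. So $\oplus$ is associative, commutative, and monotone, and $\rho(s+t)\le\rho(s)\oplus\rho(t)$.

A \emph{$\oplus$-metric} is a symmetric function into $\mathbb{N}$ that vanishes exactly on the diagonal and satisfies the triangle inequality with $\oplus$ in place of $+$. This is a special case of the generalized metrics studied in \cite{Con17}. Rounding any metric with $\rho$ gives a $\oplus$-metric. So does truncating a $\oplus$-metric at a positive integer.

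\begin{lemma}
\label{lem:embed}
Let $\delta'$ be a $\oplus$-metric on a countable set $V$. Every map from a finite subset of $V$ to $\U$ that carries $\delta'$ to $\delta$ extends to such a map on $V$.
\end{lemma}

\begin{proof}
We add one point at a time. Let $a_1,\dots,a_n$ be the images chosen so far, and let $f_i\ge1$ be the required rounded distance of the new point from $a_i$. Put $w_i=f_i/2$ if $f_i$ is even, and $w_i=\lceil f_i/2\rceil-\varepsilon$ if $f_i$ is odd. For small enough rational $\varepsilon>0$, all $w_i$ are positive and
\[
\rho(w_i+d(a_i,a_j))=f_i\oplus\delta(a_i,a_j),\qquad d(a_i,a_j)\le w_i+w_j .
\]
The inequality holds because $\delta(a_i,a_j)\le f_i\oplus f_j$ gives $d(a_i,a_j)\le\lceil f_i/2\rceil+\lceil f_j/2\rceil$, strictly if $f_i$ or $f_j$ is odd.

The numbers $g_j=\min_i(w_i+d(a_i,a_j))$ therefore satisfy the hypothesis of (E). Moreover $\rho(g_j)=\min_i(f_i\oplus\delta(a_i,a_j))=f_j$, by the triangle inequality for $\delta'$ and the choice $i=j$. The point provided by (E) is as required.
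\end{proof}

For $L\ge1$, the \emph{$L$-type} $\tp_L$ of a tuple of objects records the data type of each entry, the order relation between any two entries of the same ordered type, and $\min(\delta(x,y),L+1)$ for any two entries $x,y$ of the same metric type. It determines the equalities among entries, and the $L'$-type for every $L'\le L$.

By Lemma~\ref{lem:embed}, a candidate $L$-type is realized iff it is a linear preorder on each ordered type, and is symmetric, zero on the diagonal, and obeys the $\oplus$-triangle inequality on each metric type. In that case it is realized by a tuple whose rounded distances are all at most $L+1$.

\step{Step 2: Stretching graphs.} This step is purely combinatorial. A \emph{$k$-scheme} is a finite directed multigraph of \emph{nodes} and \emph{transitions}. Each transition \emph{writes} a subset of the \emph{registers} $1,\dots,k$. It also carries an undirected graph, its \emph{slice}. The slice has one vertex for the old content of each register, and one further vertex for the new content of each written register.

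A finite or infinite path $\pi$ of the scheme builds a graph $G(\pi)$. Initially there are $k$ vertices, one in each register. Each transition creates a fresh vertex for every register that it writes, adds the edges of its slice, and then puts the fresh vertices in their registers. The \emph{ports} of $\pi$ are the initial contents of the registers and, if $\pi$ is finite, their final contents. There are at most $2k$ ports. Distance in a graph is the least number of edges of a walk, and is infinite if there is no walk.

A path $\pi'$ is an \emph{expansion} of $\pi$ if it starts at the same node, contains $\pi$ as a subsequence, uses only transitions that occur in $\pi$, and either both paths are infinite or both are finite and end at the same node. Expansion is transitive and compatible with finite and infinite concatenation. Since $\pi$ and $\pi'$ write the same registers, we identify their ports. An equivalence relation on the ports of $\pi$ is an \emph{$F$-certificate} if:
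\begin{compactenum}[(a)]
\item equivalent ports have distance at most $F$ in $G(\pi)$;
\item for every $m$ there is an expansion $\pi'$ of $\pi$ such that all pairs of inequivalent ports have distance at least $m$ in $G(\pi')$.
\end{compactenum}

\begin{lemma}
\label{lem:stretch}
For every $k\ge1$ one can compute $K=2^{2^{O(k^2)}}$ such that every path of a $k$-scheme with at most $n$ nodes has a $(Kn)^k$-certificate.
\end{lemma}

\begin{proof}
\emph{Skeletons.} Suppose that a path is cut into finitely or infinitely many factors, each with an $F$-certificate. Its \emph{skeleton} is the multigraph whose vertices are the ports of the factors, and in which each factor \emph{owns} an edge between any two of its equivalent ports. Let two vertices have distance $D$ in the skeleton.
\begin{compactitem}
\item[(S1)] In the graph of the path, their distance is at most $FD$.
\item[(S2)] If each factor is replaced by an expansion as in (b), then their distance in the graph of the resulting path is at least $\min(m,D)$.
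\end{compactitem}
Claim (S1) follows from (a). For (S2), note that the graphs of different factors share only ports. A walk between skeleton vertices thus splits into pieces, each of which joins two ports of one factor inside the graph of that factor. If the walk is shorter than $m$, the ends of each piece are equivalent, so there are at least $D$ pieces.

If a path writes no register, or consists of a single transition, its graph has at most $2k$ vertices. Connectedness is then a $2k$-certificate. Next, let a finite path $u$ have an $F$-certificate with $F\ge2k$, and let $t$ be a transition that continues it. The skeleton of $u\cdot t$ has at most $3k$ vertices. By (S1) and (S2), connectedness in this skeleton is a $3kF$-certificate for $ut$.

Let $h=3\cdot(2^{2k^2})!$. By the standard Ramsey bound, every coloring of the pairs of an $h$-element set with $2^{2k^2}$ colors has a monochromatic triangle. Put $F_0=2k$ and $F_j=18k^3hn\,F_{j-1}$. We show by induction on $j$ that a path that writes at most $j$ registers has an $F_j$-certificate. This gives the lemma with $K=36k^4h$. The case $j=0$ was treated above. Let $\pi$ write exactly the registers in $W$, where $|W|=j\ge1$.

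\smallskip\emph{Blocks.} Repeatedly cut off the shortest prefix that writes all of $W$, and call it a \emph{complete block}. If a nonempty finite or infinite remainder does not write all of $W$, it is the last block. This last block writes fewer than $j$ registers, and so does a complete block without its last transition. Hence every block has a $3kF_{j-1}$-certificate. Fix these certificates, and let $H$ be the skeleton of $\pi$.

Let $Z$ be the set of vertices in the registers outside $W$. These are ports of $\pi$ and of all blocks. Since complete blocks overwrite all of $W$, any other skeleton vertex is a port of just one block, or of two consecutive blocks.

\smallskip\emph{Loops.} Let $\sigma$ be a finite path made of one or more complete blocks. Its \emph{signature} is the set of pairs of distinct ports of $\sigma$ that are joined, in the skeleton of $\sigma$, by a walk with no inner vertex in $Z$. Here a port is named by its register and, for registers in $W$, by whether it is initial or final. There are at most $2^{2k^2}$ signatures. The signature of $\sigma\sigma'$ is determined by those of $\sigma$ and $\sigma'$, because such a walk passes from one part to the other only at their common ports outside $Z$.

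Put $\ell=hn$. Among the $\ell+1$ boundaries of $\ell$ consecutive complete blocks, some $h$ are at the same node. Color each pair of these by the signature of the segment between them. A monochromatic triangle gives adjacent loops $\sigma,\sigma'$ such that $\sigma$, $\sigma'$, and $\sigma\sigma'$ have the same signature. It follows that $\sigma^m$ has the signature of $\sigma$ for all $m\ge1$.

Divide the blocks of $\pi$ into consecutive groups of $\ell$ complete blocks, possibly followed by a remainder of at most $\ell$ blocks. Choose such a loop in each group, and write
\[
\pi=\alpha_0\,\sigma_1\,\alpha_1\,\sigma_2\,\alpha_2\cdots
\]
Call $\sigma_g\alpha_g\sigma_{g+1}$ a \emph{window}, omitting at the ends of $\pi$ any loop that does not exist. A window has at most $2\ell$ blocks, and hence at most $w=k(2\ell+1)\le3khn$ skeleton vertices.

\smallskip\emph{The certificate.} Let $\approx$ be the least equivalence on the ports of $\pi$ that contains all pairs at distance at most $w$ in $H$. Equivalent ports have distance at most $2kw$ in $H$. By (S1), their distance in $G(\pi)$ is at most $2kw\cdot3kF_{j-1}\le F_j$. This is (a).

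For (b), let $m\ge1$ and consider the expansion $\pi_m=\alpha_0\sigma_1^m\alpha_1\sigma_2^m\cdots$. It is cut into copies of the blocks of $\pi$, which keep their certificates. Let $H_m$ be its skeleton. By (S2), it suffices to show that inequivalent ports have distance at least $m$ in $H_m$.

Suppose that a walk of length less than $m$ joins two inequivalent ports in $H_m$. Cutting it at the ports of $\pi_m$ that it visits, we may assume that none of its inner vertices is such a port. In particular, none is in $Z$. Consecutive edges of the walk are then owned by equal or consecutive blocks, so the owners form an interval of fewer than $m$ blocks. Each $\sigma_g^m$ has at least $m$ blocks. The interval therefore lies within a single pumped window $\sigma_g^m\alpha_g\sigma_{g+1}^m$.

Consider a maximal subwalk whose edges are owned by blocks of $\sigma_g^m$. Each of its ends is a port of $\pi_m$ or is shared with a block outside $\sigma_g^m$, and so is a port of $\sigma_g^m$. As $\sigma_g^m$ and $\sigma_g$ have the same signature, the corresponding ports of $\sigma_g$ are connected in the skeleton of $\sigma_g$. The same holds for $\sigma_{g+1}$. Replacing all these subwalks, we connect our two ports within the window $\sigma_g\alpha_g\sigma_{g+1}$ of $H$. Their distance in $H$ is then at most $w$, so they are equivalent. This is a contradiction.
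\end{proof}

\step{Step 3: Realizing symbolic runs.} Fix $k$ registers, each with a data type. A \emph{valuation} $\nu$ assigns to them pairwise distinct objects of the right types. A \emph{register system} $\R$ has a finite set $Q$ of control states, some of which are accepting, and a step relation on \emph{configurations} $(q,\nu)$. We require that objects never change register: if $(q,\nu)\to(q',\nu')$ and $\nu(r)=\nu'(r')$, then $r=r'$. Let $\Acc(\R)$ be the set of configurations from which some run visits accepting states infinitely often.

A set of configurations is \emph{$N$-invariant} if membership of $(q,\nu)$ depends only on $q$ and $\tp_N(\nu)$. The system is \emph{$N$-invariant} if the existence of a step $(q,\nu)\to(q',\nu')$ depends only on $q$, $q'$, and $\tp_N(\nu,\nu')$.

Let $\R$ be $N$-invariant and $L\ge N$. We define a $k$-scheme $\A_L(\R)$ whose nodes are the pairs $(q,\tp_L(\nu))$. Each step gives a transition $(q,\tp_L(\nu,\nu'),q')$ between the corresponding nodes. It writes the registers $r$ with $\nu(r)\ne\nu'(r)$. The vertices of its slice thus stand for pairwise distinct objects. Two of them are adjacent if they have the same metric type and their rounded distance is at most $L$. This rounded distance is the \emph{weight} of the edge. The weight of a walk is the $\oplus$-sum of the weights of its edges.

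The scheme has at most $|Q|(L+2)^{k^2}$ nodes. Every run of $\R$ yields a path of the scheme, its \emph{trace}. Call two registers \emph{far} in $\nu$ if they hold locations of the same type at rounded distance greater than $L$.

\begin{lemma}
\label{lem:realize}
Let $\pi$ be an infinite path of $\A_L(\R)$ from $(q,\tp_L(\nu))$. Suppose that, for all registers $r,r'$ that are far in $\nu$, either $\delta(\nu(r),\nu(r'))=L+1$, or the corresponding ports have distance at least $\delta(\nu(r),\nu(r'))$ in $G(\pi)$. Then $\pi$ is the trace of a run from $(q,\nu)$.
\end{lemma}

\begin{proof}
We extend $\nu$ from the ports to all vertices of $G(\pi)$, so that each slice receives the $L$-type prescribed by its transition. By invariance, this gives the run. Data types can be treated separately. For an ordered type we proceed slice by slice, using density and the absence of endpoints.

Let $V$ be the set of vertices of one metric type. Let $G^+$ be the graph on $V$ that joins \emph{all} pairs of distinct vertices in a common slice, with the prescribed value in $\{1,\dots,L+1\}$ as weight. Each vertex occurs in an interval of slices, and consecutive slices agree on their common vertices. So the weights are well defined, and $G^+$ is an interval graph. Consequently, every cycle of length at least four has a chord, and every triangle lies in one slice. We claim:
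\begin{compactitem}
\item[$(*)$] In $G^+$, the weight of an edge is at most the weight of any walk between its ends.
\end{compactitem}
Take a counterexample whose walk has the fewest edges. This walk repeats no vertex. It has at least three edges, since slices obey the triangle inequality. Hence the cycle that it forms with the edge has a chord. By minimality, the chord weighs at most as much as the part of the walk that it spans. Replacing this part by the chord gives a smaller counterexample. This proves $(*)$.

Let $G^*$ consist of the edges of $G(\pi)$ within $V$, together with an extra edge of weight $\delta(\nu(r),\nu(r'))$ for each pair $r,r'$ of far ports in $V$. Choose $M\ge L+1$ that bounds all rounded distances in $\nu$. Let $\delta^*(u,v)$ be the minimum of $M$ and the weights of all walks from $u$ to $v$ in $G^*$. This is a $\oplus$-metric on $V$.

Each edge of $G^*$ is also an edge of $G^+$, and weighs at least as much in $G^*$. By $(*)$, for $u,v$ in a common slice, $\delta^*(u,v)$ is at least the prescribed value. If that value is at most $L$, then equality holds, since $u,v$ are adjacent in $G^*$. So $\delta^*$ gives each slice its prescribed $L$-type.

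It remains to check that $\delta^*$ agrees with $\nu$ on the ports. Any two ports in $V$ are joined by an edge of $G^*$ whose weight is their rounded distance in $\nu$, so $\delta^*$ is not larger. Conversely, cut a walk between ports at each port that it visits. Each piece is an extra edge or a walk of $G(\pi)$. In both cases it weighs at least the rounded distance, in $\nu$, between its ends. For a walk of $G(\pi)$ this follows from $(*)$ if that distance is at most $L+1$, and otherwise from the hypothesis, because all weights are positive. The triangle inequality for $\delta$ now shows that $\delta^*$ is not smaller.

Lemma~\ref{lem:embed} extends $\nu$ to $V$ as required.
\end{proof}

\step{Step 4: The cutoff.} We combine the two previous lemmas.

\begin{lemma}
\label{lem:cutoff}
Let $\R$ be $N$-invariant. From $k$, $|Q|$, and $N$ one can compute $N'$, with $N\le N'\le(2N|Q|)^{2^{O(k^3)}}$, such that:
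\begin{compactenum}[\it (i)]
\item $\Acc(\R)$ is $N'$-invariant;
\item for every $L\ge N'$, we have $(q,\nu)\in\Acc(\R)$ iff some path of $\A_L(\R)$ from $(q,\tp_L(\nu))$ visits accepting states infinitely often.
\end{compactenum}
\end{lemma}

\begin{proof}
With $K$ from Lemma~\ref{lem:stretch}, put
\[
F(L)=\big(K|Q|(L+2)^{k^2}\big)^k,\qquad L_0=N,\qquad L_{i+1}=(L_i+1)F(L_i),\qquad N'=L_{k^2}.
\]
The numbers $x_i=3K|Q|L_i$ satisfy $x_{i+1}\le x_i^{k^3+2}$. This gives the bound on $N'$.

\emph{(i)} Let $(q,\nu)\in\Acc(\R)$ and $\tp_{N'}(\nu')=\tp_{N'}(\nu)$. There are fewer than $k^2$ pairs of distinct registers. So for some $i<k^2$, no rounded distance in $\nu$ lies in the interval $(L_i,L_{i+1}]$. Put $L=L_i$. Let $\pi$ be the trace in $\A_L(\R)$ of an accepting run from $(q,\nu)$, and take an $F(L)$-certificate for $\pi$.

The run assigns an object to each vertex of $G(\pi)$, and adjacent vertices receive locations at rounded distance at most $L$. Since $s\oplus t\le s+t+1$, equivalent ports of a metric type have rounded distance at most $(L+1)F(L)=L_{i+1}$ in $\nu$. By the choice of $i$, they are not far. Thus far ports are inequivalent.

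The valuations $\nu$ and $\nu'$ have the same $L$-type, and so the same far pairs. Let $m$ bound the rounded distances in $\nu'$. The certificate provides an expansion $\pi'$ of $\pi$ in whose graph all far ports have distance at least $m$. It visits accepting states infinitely often, because it contains $\pi$ as a subsequence. By Lemma~\ref{lem:realize}, it is the trace of a run from $(q,\nu')$. Hence $(q,\nu')\in\Acc(\R)$.

\emph{(ii)} The trace of an accepting run is such a path. Conversely, given such a path, choose $\nu^\circ$ with the $L$-type of $\nu$ and all rounded distances at most $L+1$. Lemma~\ref{lem:realize} gives $(q,\nu^\circ)\in\Acc(\R)$, and \emph{(i)} gives $(q,\nu)\in\Acc(\R)$.
\end{proof}

\step{Step 5: Evaluating the formula.} Let $\X$ be $b$-bounded. Take $b+|\Phi|$ registers for each data type. A control state in $Q$ consists of an RMAS state and of values for the constants and for the variables of $\Phi$, all written with register names in place of objects. The RMAS state and the constants may use at most $b$ registers together. Then $k$ is polynomial, and $\log|Q|$ is at most exponential, in the size of the input.

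A configuration denotes an RMAS state, an interpretation of the constants, and an assignment to the variables. Let $(q,\nu)\to(q',\nu')$ if:
\begin{compactitem}
\item no object changes register;
\item both configurations give the same objects to the constants and to the variables;
\item with the constants so interpreted, $\X$ has a step between the two denoted states whose service results all occur in $\nu'$.
\end{compactitem}
Call this register system $\R_\X$. By (L), it is $N_0$-invariant, where $N_0\ge1$ is at least twice every threshold in $\X$ and $\Phi$.

A configuration is \emph{proper} if it interprets the constants as themselves and denotes a reachable state of $\Upsilon_\X$. Each step of $\R_\X$ from a proper configuration denotes a step of $\Upsilon_\X$. Conversely, take a step of $\Upsilon_\X$ from the state denoted by a proper configuration. Its support and the values of the variables comprise at most $b+|\Phi|$ objects. Leave in place those that are already in registers, and write the others into registers that hold none of them. This is a matching step of $\R_\X$. So the runs from a proper configuration denote exactly the runs of $\Upsilon_\X$ from the denoted state.

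For each state subformula $\Psi$ of $\Phi$, we define a set $\|\Psi\|$ of configurations, and a number $N_\Psi\ge N_0$ for which it is invariant. By induction, a proper configuration is in $\|\Psi\|$ iff the state and assignment that it denotes satisfy $\Psi$.
\begin{compactitem}
\item Atoms are evaluated directly, and are $N_0$-invariant. Boolean connectives are evaluated as set operations, and take the maximum of the numbers of their arguments.
\item For $\Psi=\E\psi$, let $\Psi_1,\dots,\Psi_s$ be the maximal state subformulae of $\psi$. Take a B\"uchi automaton for $\psi$ over these as propositions, with $2^{O(|\Phi|)}$ states and initial state $p_0$ \cite{VW94}. Let $\R_\Psi$ be its product with $\R_\X$, in which the automaton reads, at each step, which of the sets $\|\Psi_i\|$ contain the current configuration. Put $(q,\nu)\in\|\Psi\|$ iff $((q,p_0),\nu)\in\Acc(\R_\Psi)$.
\item For $\Psi=\exists x.\Psi_1$, let $\R_\Psi$ have control states $Q\times\{0,1\}$, all accepting. From $((q,0),\nu)$ it can step to any $((q',1),\nu')$ such that no object changes register, and $(q',\nu')$ denotes the same as $(q,\nu)$ except for the value of $x$. There are enough registers for every value of $x$ to be possible. A configuration $((q',1),\nu')$ has a self-loop if $(q',\nu')\in\|\Psi_1\|$, and no other step. Put $(q,\nu)\in\|\Psi\|$ iff $((q,0),\nu)\in\Acc(\R_\Psi)$.
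\end{compactitem}
In the last two cases $\R_\Psi$ is invariant for $\max_iN_{\Psi_i}$, and Lemma~\ref{lem:cutoff} provides $N_\Psi$.

Let $S=|Q|\cdot2^{O(|\Phi|)}$ bound the numbers of control states of all these systems. Each application of Lemma~\ref{lem:cutoff} raises $2SN$ at most to the power $2^{O(k^3)}$. Hence all the $N_\Psi$ are at most
\[
L=(2SN_0)^{2^{O(k^3|\Phi|)}},
\]
a computable number with exponentially many bits.

We decide membership in $\|\Psi\|$ recursively, from the pair $(q,\tp_L(\nu))$ alone. Atoms and Boolean connectives are immediate. For the other formulae, by Lemma~\ref{lem:cutoff}\emph{(ii)}, we search $\A_L(\R_\Psi)$ for a reachable cycle through an accepting node. Nodes and transitions have exponential size. To check a candidate transition, we test that its $L$-type is realized, as described in Step~1, and evaluate the step condition on it. This involves recursive calls for the $\Psi_i$, and the evaluation of the rules of $\X$ over at most $2k$ objects, for all choices of message and service results. The latter takes exponential space. By Savitch's theorem, so does the search. The recursion has depth at most $|\Phi|$, and the $L$-type of an initial configuration is computable from the input. The problem is therefore in \expspace.

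Finally, suppose that $\X$ is state-bounded but no bound is given. For $b\ge|\Delta_0|$, compute $b'$ that bounds the support of any step whose source state has, together with $\Delta_0$, at most $b$ objects. Build $\R_\X$ with $b'$ in place of $b$. It reproduces every execution of $\X$ up to and including the first step whose support exceeds $b$. So $\X$ fails to be $b$-bounded iff $\R_\X$ can reach such a step. Redirecting these steps to a looping accepting state preserves invariance, so Lemma~\ref{lem:cutoff} decides this question. We try increasing values of $b$ until one is a bound. This completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
For linear-time properties, the Urysohn space represents all geometries at once.

\begin{corollary}
\label{cor:all}
Let $\X$ be a state-bounded metric RMAS, and let $\Phi=\forall\vec x.\mathsf{A}\psi$ be closed, where $\psi$ has no path quantifiers and quantifies only over stored objects. Then $\Upsilon_\X\models\Phi$ iff $\Phi$ holds whenever the metric types are interpreted by metric spaces that contain the location constants at their given distances. In particular, the latter is decidable.
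\end{corollary}

\begin{proof}
The space $\U$ is one such interpretation. Conversely, a counterexample over other spaces involves countably many locations: the values of $\vec x$, and the supports of the steps of one run. Lemma~\ref{lem:embed} maps them into $\U$, fixing the constants and preserving rounded distances. By (L), the image is a run of $\Upsilon_\X$. It violates $\psi$, since atoms and the ranges of quantifiers are preserved.
\end{proof}

\subsection{Lower Bounds}

Nested path quantifiers can measure doubly exponential distances. The construction uses repeated squaring of counter ranges, as in Lipton's lower bound for Petri nets \cite{Lip76}.

\begin{theorem}
\label{thm:hard}
For some fixed $b$, verification of propositional CTL formulae over $b$-bounded metric RMASs with one agent is \expspace-hard.
\end{theorem}

\begin{proof}
We organize a location program into procedures with parameters $y,c,e$. Procedures end in a control point labeled $\ok$, which has a self-loop. The instruction ``refute $P(u,v,w)$'' is a control point with two outgoing edges. The first continues the current procedure. The second executes $(y,c,e):=(u,v,w)$ and enters a control point labeled $\side$, whose only successor is the entry of $P$.

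The call graph will be acyclic. The \emph{depth} of a procedure is the length of the longest chain of calls from it. A procedure \emph{succeeds} if it can reach $\ok$ without taking side edges, in such a way that each procedure refuted on the way does not succeed on the given arguments. Put
\[
\theta_0=\mathsf{false},\qquad\theta_{j+1}=\E\big((\neg\side\land\neg\EX(\side\land\EX\,\theta_j))\Un\ok\big).
\]
The size of $\theta_j$ is linear in $j$. By induction on $j$, the formula $\theta_j$ holds at the entry of a procedure of depth less than $j$ iff the procedure succeeds. We obtain an instruction ``confirm $P(u,v,w)$'' by refuting an auxiliary procedure that only refutes $P(y,c,e)$.

Let $B_0=1$ and $B_{i+1}=B_i^2+B_i+1$, so that $B_{n+1}\ge2^{2^n}$. We construct procedures $P_i$ of depth $2i$, and surjections $\mathit{val}_i:\U^2\to\{0,\dots,B_i-1\}$, such that
\[
P_i(y,c,e)\text{ succeeds}\quad\text{iff}\quad|y|\le\mathit{val}_i(c,e).
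\]
The procedure $P_0$ tests $y=o$. Given $P_i$, define the following macros, with scratch variables $p,p',z$:
\[
\begin{array}{rl}
\mathit{down}_i(u,v):&\text{test }\near(u,v);\ \ p:=*;\ \ p':=*;\ \ \text{confirm }P_i(v,p,p');\ \ \text{refute }P_i(u,p,p')\\
\mathit{dec}_i(u):&z:=*;\ \ \mathit{down}_i(u,z);\ \ u:=z\\
\mathit{inc}_i(u):&z:=*;\ \ \mathit{down}_i(z,u);\ \ u:=z
\end{array}
\]
The first macro can be passed iff $u$ and $v$ are near and $|v|\le j<|u|$ for some $j<B_i$. For near locations, this means $|u|=|v|+1\le B_i$. By (H), the macro $\mathit{dec}_i(u)$ can thus be passed iff $1\le|u|\le B_i$, and it lowers $|u|$ by exactly one. Likewise, $\mathit{inc}_i(u)$ can be passed iff $|u|<B_i$, and it raises $|u|$ by exactly one.

The procedure $P_{i+1}$ repeats, any number of times, a choice between
\[
\mathit{dec}_i(e);\ \mathit{move}(y)\qquad\text{and}\qquad\mathit{dec}_i(c);\ e:=*
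\]
and then tests $y=o$. Let $[u]$ be $|u|$ if $|u|\le B_i$, and $0$ otherwise. The largest possible number of moves of $y$ is $\mathit{val}_{i+1}(c,e)=[e]+B_i[c]$. This takes all values from $0$ to $B_i^2+B_i$. By (H), the procedure succeeds iff $|y|\le\mathit{val}_{i+1}(c,e)$.

A Turing machine that works in space $s$ can be simulated by a deterministic three-counter machine whose counters stay below $2^{O(s)}$ \cite{FMR68}. Hence, for a language in \expspace\ and an input word, we can compute in polynomial time such a machine $M$ and a unary number $n$ with the following properties. Started from zero counters, $M$ keeps its counters below $2^{2^n}$, and it halts iff the word is in the language. The main procedure simulates $M$ on the heights of three further variables, using $\mathit{inc}_{n+1}$, $\mathit{dec}_{n+1}$, and comparisons with $o$. It has depth at most $2n+4$, and succeeds iff $M$ halts. So $M$ halts iff the program satisfies $\theta_{2n+5}$. The program has polynomial size and nine variables.
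\end{proof}

The same encoding shows that distances must be compared with constants only.

\begin{theorem}
\label{thm:compare}
If metric types are extended with the rigid relation $d(x,y)<d(u,v)$, then the CTL formula $\theta_2$ is undecidable over state-bounded RMASs.
\end{theorem}

\begin{proof}
Let $\mathit{down}(u,v)$ test $u\ne o\land\near(u,v)$, and then refute a procedure that guesses a location near $u$ and tests that it is closer to $o$ than $v$ is. By (E), this forces $d(o,v)=\max(0,d(o,u)-1)$, and hence $|v|=|u|-1$. The locations exhibited in the proof of (H) pass this check. So the resulting macros $\mathit{inc}$ and $\mathit{dec}$ are exact at all heights, and a procedure of depth one simulates any two-counter machine.
\end{proof}

\section{Conclusion}

Metric types give RMASs unbounded, additive quantities while keeping state-bounded verification of \foctl\ decidable. The systems have in general no faithful finite abstraction, and the $\mu$-calculus is undecidable over them. Decidability comes from a cutoff that depends on the system and on the formula, and grows with the nesting of quantifiers.

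The result relies on the freedom of the Urysohn space, in which the graph of an expanded run can always be realized. In a Euclidean space, the conditions $d(x,y)=d(y,z)=1$ and $d(x,z)=2$ determine $z$ from $x$ and $y$, which brings back a successor. For such a fixed geometry, Corollary~\ref{cor:all} gives a sound method for linear-time properties, but no decision procedure. A similar contrast between arbitrary metric spaces and the plane is known for static logics of distance \cite{KWSSZ03}.

From a model-theoretic viewpoint, the rational Urysohn space is known to eliminate first-order quantifiers in a language of distance thresholds \cite{Con17}. Lemma~\ref{lem:cutoff} shows that, with strict and non-strict thresholds, quantifiers over accepting runs can be eliminated as well. We leave open which other data types have this property, and how to characterize all those with decidable CTL verification.

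\begin{thebibliography}{99}
\small

\bibitem{AD94} R.~Alur and D.~L.~Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem{BCDDM13} B.~Bagheri Hariri, D.~Calvanese, G.~De~Giacomo, A.~Deutsch, and M.~Montali. Verification of relational data-centric dynamic systems with external services. In \emph{Proc.\ PODS}, 2013.

\bibitem{BLP14} F.~Belardinelli, A.~Lomuscio, and F.~Patrizi. Verification of agent-based artifact systems. \emph{Journal of Artificial Intelligence Research} 51, 2014.

\bibitem{BK21} S.~Bhaskar and A.~Kruckman. Tameness in least fixed-point logic and McColm's conjecture. \emph{Logical Methods in Computer Science} 17(1), 2021. arXiv:1708.00148.

\bibitem{BP14} L.~Bozzelli and S.~Pinchinat. Verification of gap-order constraint abstractions of counter systems. \emph{Theoretical Computer Science} 523, 2014.

\bibitem{CDMP18} D.~Calvanese, G.~De~Giacomo, M.~Montali, and F.~Patrizi. First-order $\mu$-calculus over generic transition systems and applications to the situation calculus. \emph{Information and Computation} 259, 2018.

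\bibitem{CDM15} D.~Calvanese, G.~Delzanno, and M.~Montali. Verification of relational multiagent systems with data types. In \emph{Proc.\ AAAI}, 2015. Extended version: arXiv:1411.4516.

\bibitem{Cer94} K.~\v{C}er\={a}ns. Deciding properties of integral relational automata. In \emph{Proc.\ ICALP}, 1994.

\bibitem{Col09} T.~Colcombet. The theory of stabilisation monoids and regular cost functions. In \emph{Proc.\ ICALP}, 2009.

\bibitem{Con17} G.~Conant. Distance structures for generalized metric spaces. \emph{Annals of Pure and Applied Logic} 168(3), 2017. arXiv:1502.05002.

\bibitem{DD07} S.~Demri and D.~D'Souza. An automata-theoretic approach to constraint LTL. \emph{Information and Computation} 205(3), 2007.

\bibitem{DFGD10} S.~Demri, A.~Finkel, V.~Goranko, and G.~van Drimmelen. Model-checking CTL$^*$ over flat Presburger counter systems. \emph{Journal of Applied Non-Classical Logics} 20(4), 2010.

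\bibitem{FMW22} P.~Felli, M.~Montali, and S.~Winkler. CTL$^*$ model checking for data-aware dynamic systems with arithmetic. In \emph{Proc.\ IJCAR}, 2022. arXiv:2205.08976.

\bibitem{FMR68} P.~C.~Fischer, A.~R.~Meyer, and A.~L.~Rosenberg. Counter machines and counter languages. \emph{Mathematical Systems Theory} 2(3), 1968.

\bibitem{Has82} K.~Hashiguchi. Limitedness theorem on finite automata with distance functions. \emph{Journal of Computer and System Sciences} 24(2), 1982.

\bibitem{KL19} B.~Klin and M.~{\L}e{\l}yk. Scalar and vectorial $\mu$-calculus with atoms. \emph{Logical Methods in Computer Science} 15(4), 2019. arXiv:1803.06752.

\bibitem{KWSSZ03} O.~Kutz, F.~Wolter, H.~Sturm, N.-Y.~Suzuki, and M.~Zakharyaschev. Logics of metric spaces. \emph{ACM Transactions on Computational Logic} 4(2), 2003.

\bibitem{Lip76} R.~J.~Lipton. The reachability problem requires exponential space. Research Report 62, Yale University, 1976.

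\bibitem{MT16} R.~Mayr and P.~Totzke. Branching-time model checking gap-order constraint systems. \emph{Fundamenta Informaticae} 143, 2016. arXiv:1307.4207.

\bibitem{Min67} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mos74} Y.~N.~Moschovakis. \emph{Elementary Induction on Abstract Structures}. North-Holland, 1974.

\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science} 6(2), 1978.

\bibitem{Sim94} I.~Simon. On semigroups of matrices over the tropical semiring. \emph{RAIRO Theoretical Informatics and Applications} 28(3--4), 1994.

\bibitem{Ury27} P.~Urysohn. Sur un espace m\'etrique universel. \emph{Bulletin des Sciences Math\'ematiques} 51, 1927.

\bibitem{VW94} M.~Y.~Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Information and Computation} 115(1), 1994.

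\end{thebibliography}

\end{document}
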